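\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}

\title{\bf A Note on Overshoot Estimation without Canonical Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Guo, Lin and Wang proved that a controllable pair $(A,B)$ can be
stabilized at any exponential rate $\lambda\ge1$ with an overshoot of at most
$M\lambda^L$, where $M$ and $L$ do not depend on $\lambda$. This note derives
their theorem directly from the Kalman rank condition, using the binomial
formula and one pseudoinverse. No canonical form, reduction to a single input
or pole assignment theorem is needed. The gain and the constant $M$ are given
in closed form, and the exponent obtained is the one known to be optimal: the
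controllability index minus one.
\end{abstract}

\noindent{\it Key words:} Linear system, overshoot, rapid stabilization,
pseudoinverse.

\section{Introduction}

Let
\[
\dot x=Ax+Bu,\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
\]
be a controllable linear system. We write $\abs{\cdot}$ for the Euclidean norm
of a row or column vector and $\norm{\cdot}$ for the induced matrix norm. A
feedback $u=Kx$ can make the solutions decay as fast as one wishes, but they
may become large before they decay. Cheng, Guo, Lin and Wang
\cite[Proposition 2.1 and Erratum]{cglw} showed that this overshoot need only
grow polynomially with the rate: for each $\lambda\ge1$ some gain $K$ satisfies
\begin{equation}\label{e-cglw}
\norm{e^{(A+BK)t}}\le M\lambda^Le^{-\lambda t}\quad(t\ge0),
\qquad L=\frac{(n-1)(n+2)}2,
\end{equation}
with a constant $M$ computable from $A$, $B$ and $n$. This sharpens the
Squashing Lemma of Pait and Morse \cite{pm}, and it is a tool for stabilizing
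switched systems.

The estimate has since been improved (see e.g.\ \cite{swxy}), and the best
exponent is now known to be the controllability index minus one. Quan and Wang
\cite[Theorem 1]{qw} prove upper and lower bounds of this order for large
$\lambda$. They credit an earlier upper bound of the same order, obtained from
a parametric Lyapunov equation, to Li, Zhou and Cao \cite{lzc}.

The contribution of this note is a simpler proof of (\ref{e-cglw}), which gives
the best exponent at no extra cost. The idea is to work with negative powers of
a matrix $G=2I+A/\rho$. Multiplication by $G$ moves each term of the list
$G^{-1}B,G^{-2}B,\dots$ to the preceding one, except for the first term. That
term becomes $B$ and can be cancelled by feedback. What remains is a shift, of
norm at most $1$, which is dominated by the term $-2I$ in $A/\rho=G-2I$.

\section{Main Result}

For a controllable pair $(A,B)$, fix an integer $1\le\mu\le n$ such that
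\[
C=\begin{pmatrix}B&AB&\cdots&A^{\mu-1}B\end{pmatrix}
\]
has rank $n$. The Kalman rank condition says that $\mu=n$ will do, and the
least admissible $\mu$ is the controllability index. Let $\sigma>0$ be the
smallest singular value of $C$, that is, the minimum of $\abs{zC}$ over unit
row vectors $z\in\R^{1\times n}$.

\medskip
\noindent{\bf Proposition 2.1}\ {\it Suppose that $A\in\R^{n\times n}$ and
$B\in\R^{n\times m}$ form a controllable pair, with $\mu$ and $\sigma$ as
above. Put
\[
a=\max\{1,\norm A\},\qquad M=3\mu\,(9a)^{\mu-1}\norm B/\sigma .
\]
To each $\lambda\ge1$ there corresponds a gain $K\in\R^{m\times n}$ for which}
\begin{equation}\label{e-main}
\norm{e^{(A+BK)t}}\le M\lambda^{\mu-1}e^{-\lambda t}\qquad(t\ge0).
\end{equation}

Since $\mu-1\le n-1\le L$ and $\lambda\ge1$, estimate (\ref{e-main}) implies
(\ref{e-cglw}).

The proof in \cite{cglw} reduces to one input by Heymann's Lemma, passes to
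the companion form, assigns the poles, and estimates a Vandermonde matrix and
its inverse. The upper bound in \cite{qw} is obtained by rescaling a fixed
stabilizing gain for chains of integrators. The rescaling is short, but it
rests on the multi-input Brunovsk\'y theorem, which supplies the chains, a
preliminary feedback, and changes of state and input coordinates. The proof
below uses none of this structure theory, and it is the same for one input as
for several.

The type of gain is classical. Up to the factor $\rho$, it is Kleinman's
discrete-time Gramian gain \cite{kle} for the pair $(G,B)$. Munteanu
\cite{mun} builds a related continuous-time gain from resolvents of $A$ at
distinct points, whereas we use powers of a single resolvent. Inequality
(\ref{e-inv}) below is an elementary discrete analogue of Seidman's estimate
\cite{sei} for the cost of fast controls. No result of these papers is assumed.

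\medskip
\noindent{\bf Proof of Proposition 2.1.}\ Let
\[
\rho=\max\{\lambda,\norm A\},\qquad G=2I+A/\rho,\qquad
V=\begin{pmatrix}G^{-1}B&G^{-2}B&\cdots&G^{-\mu}B\end{pmatrix}.
\]
Since $\norm{A/\rho}\le1$, every row vector $z$ satisfies
$\abs z\le\abs{zG}\le3\abs z$. Thus $G$ is indeed invertible,
$\norm{G^{-1}}\le1$, and $\norm V\le\sqrt\mu\norm B$.

We first bound $V$ from below. As $A=\rho(G-2I)$, the binomial formula gives
\[
zG^{-\mu}A^jB=\rho^j\sum_{i=0}^j\binom ji(-2)^{j-i}\,zG^{i-\mu}B,
\qquad 0\le j\le\mu-1 .
\]
Each $zG^{i-\mu}B$ here is a block of $zV$, so the left side has norm at most
$(3\rho)^j\abs{zV}$. Using $\rho\ge1$, we get
\[
\sigma3^{-\mu}\abs z\le\sigma\abs{zG^{-\mu}}\le\abs{zG^{-\mu}C}
\le\sqrt\mu\,(3\rho)^{\mu-1}\abs{zV}.
\]
Hence $V$ has rank $n$. The norm of its pseudoinverse $V^+=V^T(VV^T)^{-1}$ is
the reciprocal of the smallest singular value of $V$, so
\begin{equation}\label{e-inv}
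\norm{V^+}\le3\sqrt\mu\,(9\rho)^{\mu-1}/\sigma .
\end{equation}
Note that $VV^+=I$ and that $P=V^+V$ is an orthogonal projection.

Next we choose the gain. For a column vector $w=(w_1,\dots,w_\mu)$ with blocks
in $\R^m$, let $Ew=w_1$ and $Nw=(w_2,\dots,w_\mu,0)$. The definition of $V$
gives $GV=BE+VN$, and therefore $G=BEV^++VNV^+$. With
\begin{equation}\label{e-K}
K=-\rho EV^+
\end{equation}
this reads
\begin{equation}\label{e-loop}
A+BK=-2\rho I+\rho\,VNV^+ .
\end{equation}
Since $(VNV^+)^k=V(NP)^kV^+$ for all $k\ge0$, the exponential series yields
\[
e^{(A+BK)t}=e^{-2\rho t}\,Ve^{\rho tNP}V^+ .
\]
But $\norm{NP}\le1$, so for $t\ge0$,
\begin{equation}\label{e-rho}
\norm{e^{(A+BK)t}}\le\norm V\norm{V^+}e^{-\rho t}
\le\frac{3\mu\norm B}{\sigma}\,(9\rho)^{\mu-1}e^{-\rho t}.
\end{equation}
As $\lambda\le\rho\le a\lambda$, this gives (\ref{e-main}). \hfill$\Box$

\medskip
\noindent{\bf Remark 2.2}\ The proof also controls the gain and the poles. By
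(\ref{e-inv}) and (\ref{e-K}), $\norm K=O(\lambda^\mu)$. The powers of $VNV^+$
are bounded, so by (\ref{e-loop}) the eigenvalues of $A+BK$ lie in the disc
$\abs{s+2\rho}\le\rho$. If $m=1$, then $\mu=n$ and $V$ is square. In that case
all the eigenvalues equal $-2\rho$, because $N$ is nilpotent.

\medskip
\noindent{\bf Remark 2.3}\ The hypothesis $\lambda\ge1$ is that of the Erratum
in \cite{cglw}. For $n\ge2$, estimate (\ref{e-cglw}) cannot hold for all
$\lambda>0$, as one sees by taking $t=0$ and letting $\lambda\to0$. For
$0<\lambda<1$, the gain constructed for $\lambda=1$ gives the bound
$Me^{-\lambda t}$.

\section{An Example}

For comparison, we apply the construction to the system treated in
\cite[Example 3.1]{cglw}.

\medskip
\noindent{\bf Example 3.1}\ Let
\[
A=\begin{pmatrix}1&0&1\\0&1&-1\\2&1&0\end{pmatrix},\qquad
B=\begin{pmatrix}1\\0\\1\end{pmatrix}.
\]
Here $\mu=3$, $\norm B=\sqrt2$, and
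\[
C=\begin{pmatrix}1&2&4\\0&-1&-3\\1&2&3\end{pmatrix},\qquad
C^{-1}=\begin{pmatrix}3&2&-2\\-3&-1&3\\1&0&-1\end{pmatrix}.
\]
Summing the squares of the entries gives $\norm A\le3$ and
$1/\sigma=\norm{C^{-1}}\le\sqrt{38}$.

Take $\lambda\ge3$, so that $\rho=\lambda$. The last row $q$ of $C^{-1}$
satisfies $qB=qAB=0$ and $qA^2B=1$. Hence $\lambda^2qG^3V=(1,0,0)=E$, and
(\ref{e-K}) reduces to Ackermann's formula for a triple pole at $-2\lambda$:
\[
K=-q(A+2\lambda I)^3
=\bigl(-8\lambda^3+12\lambda^2-6\lambda-1,\ \ 12\lambda^2,\ \
8\lambda^3-12\lambda^2-1\bigr).
\]
By (\ref{e-rho}),
\[
\norm{e^{(A+BK)t}}\le729\sqrt{76}\,\lambda^2e^{-\lambda t}
\le6356\,\lambda^2e^{-\lambda t}\qquad(t\ge0).
\]
At the rate $\lambda=49.894$ used in \cite{cglw}, the factor in front of
$e^{-\lambda t}$ is about $1.6\times10^7$. The bound stated there, for a
different gain, has the factor $218.642\,\lambda^5\approx6.8\times10^{10}$.
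\hfill$\Box$

\section{Conclusion}

For a controllable pair and a rate $\lambda\ge1$, the overshoot estimate
follows from two facts about the matrix $V$: it satisfies the shift identity
$GV=BE+VN$, and its condition number is $O(\lambda^{\mu-1})$. Together they
give the theorem of \cite{cglw}, with exponent $\mu-1$ and with explicit
formulas for $K$ and $M$ in the original coordinates.

\end{document}
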